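# The Minimax Convergence Rate of Split Federated Learning with Unstable Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), an activation upload, a gradient download and a model aggregation can each fail. Wei et al. gave a convergence bound in which the three failure probabilities multiply, and used it to choose client sampling probabilities and cut layers. We determine the best possible rate. For all sufficiently small $\varepsilon$, the number of rounds needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ is $\Theta(\vartheta\Psi^*/\varepsilon^2)$, where $\vartheta$ is the initial gap and $\Psi^*$ is the value of an explicit convex program. The hidden constants are universal: no logarithm is lost, whatever the client weights, cut layers, failure probabilities and latency budget. The upper bound needs neither bounded gradients nor similar data. The lower bound covers all randomized, adaptively scheduled first-order protocols. At leading order, aggregation failures cost nothing and the other two failure costs add. The usual importance-sampling coefficient can exceed $\Psi^*$ by an unbounded factor.

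## I. Introduction

Edge devices often hold data for models that they cannot train alone. Split federated learning (SFL) [2] leaves the first layers of the model on each client and moves the rest to an edge server. A Fed server periodically combines the client-side parts.

This arrangement depends on three unreliable transmissions. Client $i$ loses an activation upload with probability $p_i$, a gradient download with probability $\varphi_i$, and an upload to the Fed server with probability $a_i$. Wei et al. [1] introduced this model. For $\beta$-smooth losses, their Theorem 1 states that

$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla f(\mathbf w^{t-1})\|^2\le\frac{2\vartheta}{\gamma R}+\beta\gamma W(\boldsymbol q)+\text{drift},\tag{1}
$$

$$
W(\boldsymbol q)=\sum_i\frac{m_i^2}{q_i(1-p_i)}\Bigg[\frac{\sum_{j\le L_c}(\sigma_j^2+G_j^2)}{(1-\varphi_i)(1-a_i)}+\sum_{j>L_c}(\sigma_j^2+G_j^2)\Bigg].
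$$

Here $\gamma$ is the learning rate, $K$ clients are drawn from $\boldsymbol q$, $L_c$ is the deepest cut, and $G_j^2$ bounds the second moment of the gradient in layer $j$. The drift term is proportional to $\gamma^2I^2\sum_{j\le L_c}G_j^2$. The remaining notation is in Table I.

An upper bound cannot show which of these costs are unavoidable, so a design that minimizes (1) may be far from optimal. The **main challenge** in settling this is that gradients arrive at a different rate for every pair of client and layer. Averaging a slow pair over a long window reduces its noise but makes it stale, and the staleness errors of different clients can point in the same direction.

We resolve this trade-off up to universal constants. Our contributions are as follows.

- We give a modified training rule that uses the same links and message sizes as [1]. It replaces $\beta W$ in (1) by a constant times a quantity $\Psi\le2\beta(1/K+\max_iq_i)W$. The quantity $\Psi$ does not involve $G_j$, $a_i$ or $I$ (Theorem 1).
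- We prove a matching lower bound for every randomized first-order protocol. It holds even with adaptive scheduling, unlimited buffers, reuse of mini-batches and free aggregation (Theorem 2).
- We show that rate-optimal client sampling is a convex problem, and we solve it in closed form, up to constants, for a common cut layer (Theorem 3).

Section II discusses earlier work and Section III sets up the model. Section IV states the bounds, Section V solves the sampling problem, and Section VI compares the results with (1). Section VII concludes. The longer proofs are in the appendices.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N$, $K$ | number of clients, number scheduled per round |
| $L$, $L_c^i$ | number of layers, cut layer of client $i$ |
| $R$, $I$ | number of rounds, rounds per aggregation period |
| $m_i$, $\beta_i$, $\pi_i$ | weight, smoothness and scheduling probability of client $i$ |
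| $\bar\beta$ | $\sum_im_i\beta_i$ |
| $\nabla_j$, $\sigma_j^2$ | gradient and variance bound for layer $j$ |
| $\vartheta$ | bound on $f(\mathbf w^0)-\inf f$ |
| $\lesssim$, $\asymp$ | inequality, equality up to universal constants |

## II. Related Work

**Convergence analysis of FL.** Stored client updates and momentum are established remedies for irregular participation in federated learning (FL). Examples are MIFA [6], FedVARP [7], SCAFFOLD-M [8], FedSUM [9] and delayed momentum aggregation [10]. For workers of unequal speed, Malenia SGD [11] and Ringleader ASGD [12] have a leading term governed by the variance of the weighted average of the clients' sample means. In our notation this coefficient is $\bar\beta V$, with $V$ defined in (4). The matching lower bound in [11] constrains only the smoothness of the average loss. When every client loss is smooth, as in [1], we show that the optimal coefficient can be much smaller.

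**Client sampling.** Importance sampling chooses probabilities to minimize the variance of an unbiased update [13], and [1] adapts this idea to the three failures. We instead optimize a quantity that characterizes the minimax rate.

**Model splitting.** Han et al. [3] analyze SFL with partial participation, assuming bounded data heterogeneity in the nonconvex case. AdaptSFL [4] and the recent CoASFL [19] assume bounded second moments. Shiranthika et al. [5] study cut layers under packet loss experimentally. The closest work to ours is [1]. We know of no earlier lower bound for its three-failure model.

**Techniques.** Collecting unequal batches at a frozen model follows [11]. Our retransmission rule is classical stop-and-wait, and our filter is Brown's double exponential smoothing [17]. The lower bound borrows chain functions, random directions and soft projection from Carmon et al. [14], and Bernoulli masking from Arjevani et al. [15]. FedStale [16] also uses a chain argument for unequal participation. The ingredients that we add are the program defining $\Psi$, the filter gains derived from it, and a chain gated by a weighted majority of keys at many scales.

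## III. Preliminaries and System Model

### A. The SFL Framework

Client $i$ holds layers $1,\dots,L_c^i$, where $L_c^i\ge1$, and the edge server holds the rest. Link failures have probabilities $p_i,\varphi_i,a_i<1$. They are independent of one another and of the data. As in the analysis of [1], the link between the servers and the delivery of models to clients are reliable. We also take one-bit acknowledgments to be reliable.

*1) Global Model and Objective.* We minimize
$$f=\sum_im_if_i,\qquad f_i(\mathbf w)=\mathbb E_\xi F_i(\mathbf w;\xi),$$
where $m_i>0$, $\sum_im_i=1$, and $\xi$ is a mini-batch of client $i$.

*2) Client Sampling.* Let $T_i$ be the per-round latency of client $i$ at its cut, and let $T_{\max}>0$ be the latency budget. The feasible scheduling probabilities form the set
$$
\mathcal P=\Big\{\boldsymbol\pi\in[0,1]^N:\ \sum_i\pi_i\le K,\ \ \sum_i\pi_iT_i\le T_{\max}\Big\}.
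$$
For each period of $I$ rounds, our algorithm independently draws a cohort that contains client $i$ with probability $\pi_i>0$. Systematic sampling [18] does this with at most $K$ clients. The sampling scheme of [1] corresponds to $\pi_i=1-(1-q_i)^K\le Kq_i$, so every design feasible there is feasible here.

*3) Training Process.* Define
$$
h_i=\frac1{1-p_i}+\frac{\varphi_i}{1-\varphi_i},\qquad
r_{ij}=\begin{cases}1/h_i,&j\le L_c^i,\\ 1-p_i,&j>L_c^i.\end{cases}\tag{2}
$$
The procedure below produces $r_{ij}$ gradients of layer $j$ per round in which client $i$ is scheduled. Put
$$
D_0=\max_i\frac{h_i+I/(1-a_i)}{\pi_i},\qquad \nu=\lceil\ln 2N\rceil,\qquad D=\nu D_0 .
$$
Periods are grouped into *frames*, and the model is fixed during a frame. The quota of the pair $(i,j)$ in a frame is $n_{ij}=\nu\lceil\pi_ir_{ij}D_0\rceil\ge\pi_ir_{ij}D$.

*a. Split Training Stage.* The edge server keeps one packet slot per client. In each round, the following happens for every cohort member.

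- *a1)* The client runs a forward pass on a fresh mini-batch and uploads the activations.
- *a2)* If they arrive, the server records the server-side gradient. If the slot is empty, the server stores the activations' gradient there, and the client retains that forward pass.
- *a3)* If the slot is occupied, the server transmits its content. On success, the client finishes the retained pass and records its gradient, and the slot is emptied.

From an empty slot, one client-side gradient takes $\frac1{1-p_i}+\frac1{1-\varphi_i}-1=h_i$ scheduled rounds on average.

*b. Aggregation Stage.* Let $\hat{\mathbf g}_{ij}$ be the mean of the first $n_{ij}$ gradients recorded for $(i,j)$ in the frame.

- *b1)* At the end of a period, each cohort member whose client-side quota is full sends its means to the Fed server.
- *b2)* The frame closes at the first period end at which every $\hat{\mathbf g}_{ij}$ is available at a server. The slots are then cleared.
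- *b3)* The servers update the model by Algorithm 1. Each client receives its part when it is next scheduled.

The update uses a vector $\boldsymbol\lambda>0$ with $\sum_i\lambda_i\beta_i^2=1$. For $t\ge0$, let
$$
A_{ij}(t)=\frac{m_i^2}{\lambda_i+t\pi_ir_{ij}},\qquad A_j(t)=\sum_iA_{ij}(t),\qquad t_{ij}=\frac{\lambda_i}{\pi_ir_{ij}}.
$$

> **Algorithm 1: Layer-wise filtered SFL**
>
> **Input:** $\mathbf w^0$, $\boldsymbol\pi$, $\boldsymbol\lambda$, learning rate $\gamma$, number of updates $S$.
>
> 1. Set $\alpha_{ij}=\min\{1,\,3\gamma D\sqrt{A_j(t_{ij})}\}$.
> 2. Run $S$ frames at $\mathbf w^0$. Initialize both $\mathbf y_{ij}$ and $\mathbf y'_{ij}$ to the average of the $S$ values of $\hat{\mathbf g}_{ij}$.
> 3. For $n=0,\dots,S-1$, run a frame at $\mathbf w^n$ and set, in this order,
> $$\mathbf y_{ij}\leftarrow(1-\alpha_{ij})\mathbf y_{ij}+\alpha_{ij}\hat{\mathbf g}_{ij},\qquad \mathbf y'_{ij}\leftarrow(1-\alpha_{ij})\mathbf y'_{ij}+\alpha_{ij}\mathbf y_{ij},$$
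> $$\mathbf g^n_j=\sum_im_i(2\mathbf y_{ij}-\mathbf y'_{ij}),\qquad \mathbf w^{n+1}=\mathbf w^n-\gamma D\,\mathbf g^n.$$
>
> **Output:** $\hat{\mathbf w}$, drawn uniformly from $\mathbf w^0,\dots,\mathbf w^{S-1}$.

Together, the servers store $O(1)$ model-sized vectors per client.

### B. Admissible Protocols

The lower bound applies to a much larger class. In each round, an *admissible protocol* selects clients before the link states are drawn. For each selected client $i$, it proceeds as follows.

1. It names any model $\mathbf w$ and a mini-batch $\xi$ of that client, fresh or previously used.
2. A successful upload reveals $\nabla_jF_i(\mathbf w;\xi)$ for $j>L_c^i$ and creates a packet.
3. It then chooses any undelivered packet of client $i$. A successful download reveals the layers $j\le L_c^i$ of that packet's gradient.

Everything revealed is immediately known to all parties, and there is no other access to the losses. The protocol knows all constants, is defined in every dimension, and may use randomness and the whole history. After $R$ rounds it outputs a point $\hat{\mathbf w}$. On every instance, the expected fractions of rounds in which the clients are selected must form a vector in $\mathcal P$.

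Both Algorithm 1 and the algorithm of [1] are admissible.

## IV. Convergence Analysis

### A. Matching Upper and Lower Bounds

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $\beta_i$-Lipschitz, where $\beta_i>0$, and $f(\mathbf w^0)-\inf f\le\vartheta$.

**Assumption 2 (Bounded variances).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla_jF_i(\mathbf w;\xi)-\nabla_jf_i(\mathbf w)\|^2\le\sigma_j^2$ for all $i,j,\mathbf w$, where $\sigma_j>0$.

With $\beta_i=\beta$, these are the assumptions of [1] without the bound on second moments. Define

$$
\boxed{\ \Psi(\boldsymbol\lambda,\boldsymbol\pi)=\sum_{j=1}^L\sigma_j^2\int_0^\infty\Bigg(\sum_{i=1}^N\frac{m_i^2}{\lambda_i+t\,\pi_ir_{ij}}\Bigg)^{3/2}dt\ }\tag{3}
$$

and let $\Psi^*$ be its minimum over $\boldsymbol\pi\in\mathcal P$ and $\boldsymbol\lambda>0$ with $\sum_i\lambda_i\beta_i^2=1$. Also put
$$
v_i=\sum_j\frac{\sigma_j^2}{r_{ij}},\qquad V(\boldsymbol\pi)=\sum_i\frac{m_i^2v_i}{\pi_i}.\tag{4}
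$$

**Lemma 1.** Given any history up to a period boundary, the frame in progress closes within $80D$ further rounds with probability at least $1/2$.

*Proof.* See Appendix A.

**Lemma 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$
\frac1S\sum_{n<S}\mathbb E\|\mathbf g^n-\nabla f(\mathbf w^n)\|^2\le\frac4{9S}\sum_{n<S}\mathbb E\|\mathbf g^n\|^2+48\gamma\Psi(\boldsymbol\lambda,\boldsymbol\pi)+\frac{2V(\boldsymbol\pi)}{DS}.
$$

*Proof.* See Appendix B.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every $S\ge1$ and $0<\gamma\le1/(2\bar\beta D)$,
$$
\frac1S\sum_{n<S}\mathbb E\|\nabla f(\mathbf w^n)\|^2\le\frac{2\vartheta}{\gamma DS}+48\gamma\Psi(\boldsymbol\lambda,\boldsymbol\pi)+\frac{2V(\boldsymbol\pi)}{DS}.\tag{5}
$$
For every $R\ge1$, one can choose $S$ and $\gamma$ so that Algorithm 1, stopped after $R$ rounds and returning $\mathbf w^0$ if unfinished, satisfies
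$$
\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\lesssim\sqrt{\frac{\vartheta\,\Psi(\boldsymbol\lambda,\boldsymbol\pi)}R}+\frac{\bar\beta\vartheta D+V(\boldsymbol\pi)}R.\tag{6}
$$

*Proof.* See Appendix C.

**Theorem 2 (Lower bound).** There is a universal constant $C$ with the following property. Fix any system parameters and any $R\ge C\Psi^*/(\vartheta\min_im_i^2\beta_i^2)$. For every admissible protocol, some instance satisfying Assumptions 1 and 2 has
$$
\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\gtrsim\sqrt{\vartheta\Psi^*/R}.
$$
The stochastic gradients of this instance also have second moments bounded independently of $R$.

*Proof.* See Appendix D.

**Corollary 1.** Let $R^*(\varepsilon)$ be the least number of rounds in which an admissible protocol guarantees $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\varepsilon$ under Assumptions 1 and 2. For any system parameters and all sufficiently small $\varepsilon$,
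$$R^*(\varepsilon)\asymp\vartheta\Psi^*/\varepsilon^2.$$

*Proof.* Apply (6) at a minimizer of $\Psi$. Its second term requires a number of rounds proportional only to $1/\varepsilon$. Conversely, a protocol can be padded with idle rounds. For small $\varepsilon$, Theorem 2 therefore rules out every $R$ below its threshold, and it gives the claimed bound above the threshold. ∎

**Insight 1.** The aggregation parameters $a_i$ and $I$ enter (6) only through $D$. With the other parameters fixed, they do not affect the leading term as long as $\max_iI/(1-a_i)=o(\sqrt R)$.

**Insight 2.** Uploading and downloading costs add, as in (2), and a buffer of one packet is as good as an unlimited one up to constants. If retransmission is forbidden, both theorems hold with $h_i=1/((1-p_i)(1-\varphi_i))$, by the same proofs.

**Insight 3.** The function $\Psi$ is decreasing and homogeneous of degree $-1$ in the rates $r_{ij}$. Without a latency constraint, the shallowest permitted cuts are therefore optimal. If $\varphi_i\le p_i$ for all $i$, then $r_{ij}\ge(1-p_i)/2$, and the choice of cuts changes $\Psi$ by at most a factor of two.

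### B. Problem Formulation

By Corollary 1, rate-optimal sampling for given cuts is the problem
$$
\mathbf{P1}:\quad\min_{\boldsymbol\lambda,\boldsymbol\pi>0}\ \Psi(\boldsymbol\lambda,\boldsymbol\pi)\quad\text{s.t.}\quad\sum_i\lambda_i\beta_i^2=1,\quad\boldsymbol\pi\in\mathcal P.
$$
The best fixed cuts are, up to constants, those that minimize the value of P1.

## V. Solution Approach

Each $A_{ij}(t)$ is the reciprocal of a positive linear function of $(\boldsymbol\lambda,\boldsymbol\pi)$, and $x\mapsto x^{3/2}$ is convex and increasing. Hence P1 is a convex program in $2N$ variables. Keeping one summand in (3) gives
$$\Psi\ge\frac{2\sigma_1^2m_i^3}{\pi_ir_{i1}\sqrt{\lambda_i}},$$
so the minimum is attained at a positive point.

There is also a simple feasible choice of $\boldsymbol\lambda$. Take $\lambda_i=m_i/(\beta_i\bar\beta)$ and write $V_j=\sum_im_i^2/(\pi_ir_{ij})$. The function $(x^{-1}+y^{-1})^{-1}$ is concave and homogeneous of degree one, hence superadditive. Thus $A_j(t)\le(\bar\beta^{-2}+t/V_j)^{-1}$, and integration gives
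$$
\min_{\boldsymbol\lambda}\Psi(\boldsymbol\lambda,\boldsymbol\pi)\le2\bar\beta V(\boldsymbol\pi).\tag{7}
$$
The optimum can be far smaller, as the next result shows.

**Theorem 3.** Suppose that $\beta_i=\beta$, all cuts are equal, and there is no latency constraint. Let class $k$ consist of the clients with $8^k\le v_i<8^{k+1}$, and let $\mu_k$ be its total weight. Define
$$
Y=\sum_k(2^k\mu_k)^{6/5},\qquad \pi_i=K\,\frac{m_i}{\mu_k}\,\frac{(2^k\mu_k)^{6/5}}Y\quad\text{for }i\text{ in class }k.
$$
If all $\pi_i\le1$, which always holds for $K=1$, then $\Psi^*\asymp\beta Y^{5/2}/K$, and this $\boldsymbol\pi$ attains that order.

*Proof.* Combine the layers on each side of the cut, and rescale $t$ by their total variance. Each side then contributes $\int(\sum_im_i^2/(\lambda_i+t\pi_i/v_i'))^{3/2}dt$, where $v_i'$ is that side's part of $v_i$. Each summand is increasing and subadditive in $v_i'$. Writing $k(i)$ for the class of $i$, we obtain
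$$
\Psi\asymp\int_0^\infty\bar A^{3/2}dt,\qquad\bar A(t)=\sum_i\frac{m_i^2}{\lambda_i+t\pi_i8^{-k(i)}}.
$$

Take any feasible point, and let $\Lambda_k$ and $\Pi_k$ be the sums of $\lambda_i$ and $\pi_i$ over a nonempty class $k$. By Cauchy–Schwarz,
$$\bar A(t)\ge\sum_k\frac{\mu_k^2}{\Lambda_k+t\Pi_k8^{-k}}.\tag{8}$$
Superadditivity of $x^{3/2}$ gives $\int\bar A^{3/2}\ge2X$, where $X=\sum_k8^k\mu_k^3/(\Pi_k\sqrt{\Lambda_k})$. By Hölder's inequality,
$$Y\le X^{2/5}\Big(\sum_k\Pi_k\Big)^{2/5}\Big(\sum_k\Lambda_k\Big)^{1/5}\le(XK/\beta)^{2/5}.$$
This proves the lower bound.

For the stated $\boldsymbol\pi$, take $\lambda_i=\pi_i/(K\beta^2)$. Then (8) is an equality and $X=\beta Y^{5/2}/K$. With $t_k=8^k/(K\beta^2)$ and $\phi(x)=x^{2/3}/(1+x)$, we have
$$t^{2/3}\bar A(t)=\sum_kc_k\phi(t/t_k),\qquad c_k=\mu_k^2t_k^{2/3}/\Lambda_k,\qquad \sum_kc_k^{3/2}=X.$$
The $t_k$ are geometrically spaced, so $\sum_k\phi(t/t_k)\lesssim1$. Jensen's inequality now gives
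$$\int\bar A^{3/2}dt\lesssim\sum_kc_k^{3/2}\int\phi(t/t_k)\frac{dt}t\lesssim X.\qquad∎$$

**Insight 4.** The rule in Theorem 3 is $\pi_i\propto m_iv_i^{2/5}\mu_{k(i)}^{1/5}$, up to constants. Minimizing the variance $V$ would give $\pi_i\propto m_iv_i^{1/2}$. A small class of unreliable clients contributes little curvature, so its gradients can be averaged for longer and it needs fewer rounds than the variance suggests.

## VI. Performance Evaluation

Our comparison is analytical. Take $\beta_i=\beta$.

**The same design as in [1].** Fix any $\boldsymbol q$ and any cuts. The second-moment inequality for a binomial variable gives $1/\pi_i\le(1+(K-1)q_i)/(Kq_i)$. Moreover, $h_i\le1/((1-p_i)(1-\varphi_i))$. Hence (7) yields
$$
\min_{\boldsymbol\lambda}\Psi\le2\beta\,(1/K+\max_iq_i)\,W(\boldsymbol q).
$$
Up to a universal constant, our leading term is never worse than that of (1). When $q_i\lesssim1/K$, it saves at least a factor of order $K$ in rounds.

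**Equal client parameters.** Let all clients have the same weight, cut and failure probabilities, with $K\le N$ and no latency constraint. Their data may differ arbitrarily. By symmetry and convexity, $\Psi^*=2\beta v_1/K$. With subscripts $c$ and $s$ for the two sides of the cut, the coefficients of $\beta\vartheta/\varepsilon^2$ in the number of rounds are as follows, up to constants.

| Result | Coefficient |
|---|---|
| Bound (1) | $\dfrac{\sigma_s^2+G_s^2}{1-p}+\dfrac{\sigma_c^2+G_c^2}{(1-p)(1-\varphi)(1-a)}$ |
| Corollary 1 (optimal) | $\dfrac1K\left[\dfrac{\sigma_s^2+\sigma_c^2}{1-p}+\dfrac{\varphi\,\sigma_c^2}{1-\varphi}\right]$ |

**Unequal reliability.** Let $K=1$, $\sum_j\sigma_j^2=1$ and $\varphi_i=a_i=0$. For $i=1,\dots,N$, take $m_i\propto2^{-i}$ and $1-p_i=8^{-i}$. Theorem 3 gives $\Psi^*\asymp\beta N^{5/2}$. In contrast,
$$\min_{\boldsymbol q}W\ge\min_{\boldsymbol\pi}V=\Big(\sum_im_i\sqrt{v_i}\Big)^2\asymp2^N.$$
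The improvement over any bound with leading coefficient $\beta V$ is thus exponential in $N$ in this example, even when that bound uses its best sampling distribution.

## VII. Conclusion

We have determined the leading-order minimax round complexity of SFL with uploading, downloading and aggregation failures, for all system parameters and up to universal constants.

The result concerns high accuracy. We do not claim that the $1/R$ term in (6) is optimal, and (6) is uninformative when $R\lesssim D$. The lower bound uses high-dimensional instances and treats activations only as a means of computing gradients. It does not cover protocols that exploit their content, or classes with a prescribed small bound on the second moments.

## Appendix A. Proof of Lemma 1

Say that client $i$ completes a *batch* when it has produced $\lceil\pi_ir_{ij}D_0\rceil$ further gradients on each side of its cut, and then ends a scheduled period with a working link to the Fed server. After $\nu$ consecutive batches, its part of the frame is finished.

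Since $\pi_ir_{ij}D_0\ge1$, each side needs at most $2\pi_iD_0$ scheduled rounds in expectation. An occupied slot only shortens this time. A batch thus needs at most $4\pi_iD_0/I+1/(1-a_i)$ scheduled periods in expectation. Each scheduled period costs $I/\pi_i$ rounds on average, so the expected duration is at most $5D_0$ rounds.

By Markov's inequality, any window of $\lfloor10D_0/I\rfloor$ periods contains a complete batch with conditional probability at least $1/2$. By Hoeffding's inequality, $8\nu$ windows contain fewer than $\nu$ batches with probability at most $e^{-9\nu/4}\le1/(2N)$. A union bound over the clients finishes the proof. ∎

## Appendix B. Proof of Lemma 2

Put $\eta=\gamma D$. The function $A_j$ is strictly decreasing, and $m_i^2/\lambda_i\le2A_{ij}(t)$ for $t\le t_{ij}$. This has two consequences:
$$
\sum_{i:\,A_j(t_{ij})\le x}\frac{m_i^2}{\lambda_i}\le2x\quad(x>0),\qquad
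\sum_i\frac{m_i^2\sqrt{A_j(t_{ij})}}{\pi_ir_{ij}}\le2\int_0^\infty A_j^{3/2}dt.\tag{9}
$$
For the first, evaluate $A_j$ at the smallest $t_{ij}$ occurring in the sum. For the second, the $i$-th term equals $t_{ij}(m_i^2/\lambda_i)\sqrt{A_j(t_{ij})}$, which is at most $2\int_0^{t_{ij}}A_{ij}\sqrt{A_j}\,dt$.

The filters are linear. Write $\mathbf g^n-\nabla f(\mathbf w^n)=\mathbf b^n+\mathbf e^n$, where $\mathbf b^n$ is the error obtained by filtering the exact gradients along the realized path, and $\mathbf e^n$ is the filtered noise.

One smoothing stage has transfer function $E(z)=\alpha/(1-(1-\alpha)z)$. The whole filter has transfer function $2E-E^2=1-(1-E)^2$. For $|z|=1$ and $u=|1-z|$,
$$|1-(1-\alpha)z|^2=\alpha^2+(1-\alpha)u^2.\tag{10}$$

*Staleness.* Let $\mathbf d_{ij}^n=\nabla_jf_i(\mathbf w^n)-\nabla_jf_i(\mathbf w^{n-1})$ for $1\le n<S$, and let $\mathbf d_{ij}^n=0$ otherwise. The exact initial state corresponds to a constant past input. Hence, for $n<S$, the sequence $\mathbf b_j$ equals $-\sum_im_iH_{ij}\mathbf d_{ij}$, where $H_{ij}$ is the causal filter $(1-E)^2/(1-z)$ with $\alpha=\alpha_{ij}$.

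Put $x_i=9\eta^2A_j(t_{ij})$. By (10),
$$|H_{ij}(z)|=\frac{(1-\alpha_{ij})^2u}{\alpha_{ij}^2+(1-\alpha_{ij})u^2}\le\frac u{x_i+u^2}.$$
This includes the case $\alpha_{ij}=1$, in which $H_{ij}=0$. For $u>0$, the first inequality in (9) gives
$$
\sum_i\frac{m_i^2}{\lambda_i}|H_{ij}(z)|^2
\le\int_0^\infty\frac{2u^2}{(x+u^2)^3}\sum_{i:\,x_i\le x}\frac{m_i^2}{\lambda_i}\,dx
\le\frac2{9\eta^2}\int_0^\infty\frac{2u^2x\,dx}{(x+u^2)^3}=\frac2{9\eta^2}.
$$
For $u=0$ the left side vanishes. Apply Cauchy–Schwarz over $i$ at each frequency, then Parseval's identity, and sum over the layers. On every sample path,
$$
\sum_{n<S}\|\mathbf b^n\|^2\le\frac2{9\eta^2}\sum_{n,i,j}\lambda_i\|\mathbf d_{ij}^n\|^2\le\frac29\sum_{n<S}\|\mathbf g^n\|^2.
$$
The last step uses smoothness and $\sum_i\lambda_i\beta_i^2=1$.

*Noise.* The choice of mini-batches entering $\hat{\mathbf g}_{ij}$ is independent of their content. Its error is therefore conditionally centered, with variance at most $\sigma_j^2/(\pi_ir_{ij}D)$. Errors from different frames, clients or layers are orthogonal in $L^2$.

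By (10), $|1-E|\le1$, so $|2E-E^2|\le2|E|$. The squared coefficients of the filter thus sum to at most $4\alpha/(2-\alpha)\le4\alpha$. The initial error is an average over $S$ frames. At time $n$ it has coefficient $(1-\alpha)^{n+1}(1-\alpha(n+1))$, whose absolute value is at most one. Using the second inequality in (9),
$$
\mathbb E\|\mathbf e^n\|^2\le\sum_{i,j}\frac{m_i^2\sigma_j^2}{\pi_ir_{ij}D}\Big(4\alpha_{ij}+\frac1S\Big)\le24\gamma\Psi+\frac V{DS}.
$$
The lemma follows from $\|\mathbf b+\mathbf e\|^2\le2\|\mathbf b\|^2+2\|\mathbf e\|^2$. ∎

## Appendix C. Proof of Theorem 1

The function $f$ is $\bar\beta$-smooth. With $\eta=\gamma D$, this gives
$$
\|\nabla f(\mathbf w^n)\|^2\le\frac2\eta\big(f(\mathbf w^n)-f(\mathbf w^{n+1})\big)-(1-\bar\beta\eta)\|\mathbf g^n\|^2+\|\mathbf g^n-\nabla f(\mathbf w^n)\|^2.
$$
Average over $n$, take expectations and apply Lemma 2. Since $1-\bar\beta\eta\ge1/2>4/9$, we obtain (5).

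For (6), take $S=\lfloor R/(640D)\rfloor$ and $\gamma=\min\{1/(2\bar\beta D),\sqrt{\vartheta/(\Psi R)}\}$. Smoothness gives $\|\nabla f(\mathbf w^0)\|^2\le2\bar\beta\vartheta$, so returning $\mathbf w^0$ suffices if $S=0$.

Otherwise the budget contains $8S$ windows of $\lfloor80D/I\rfloor$ periods. By Lemma 1 and Hoeffding's inequality, fewer than $2S$ frames close with probability at most $e^{-S}\lesssim D/R$. This event contributes $O(\bar\beta\vartheta D/R)$. Adding (5), with $DS\asymp R$, proves (6). ∎

## Appendix D. Proof of Theorem 2

The hard instance has a chain whose front is followed by a scalar pointer. A *lock* is a sequence of hidden directions, called *keys*, and the pointer determines which keys are visible. At the front, either most of the current keys are unset, and together they produce a large gradient, or most are set, and the chain is pushed forward. The optimality conditions of P1 tell us how to distribute the locks over clients and layers.

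### Step 1: Weights from the optimality conditions

Write $B_i=m_i\beta_i/\bar\beta$, so that $\sum_iB_i=1$.

**Lemma 3.** There is a finite set of locks $g$, with layers $j(g)$, positive weights $\omega_g$ summing to one, and integers $1\le\delta_g\lesssim1/\min_iB_i$, together with numbers $b_{ig},\theta_{ig}>0$, such that
$$
\sum_ib_{ig}=\sqrt{\omega_g},\qquad\sum_{g:\,j(g)=j}\theta_{ig}\le1,\qquad\sum_g\frac{b_{ig}^2}{\delta_g^2}\le B_i^2,\tag{11}
$$
$$
\sum_i\pi_i'\sum_g\frac{\omega_g\delta_g\,b_{ig}^2\,r_{i,j(g)}}{m_i^2\sigma_{j(g)}^2\theta_{ig}}\lesssim\frac{\bar\beta}{\Psi^*}\qquad\text{for all }\boldsymbol\pi'\in\mathcal P.\tag{12}
$$

*Proof.* Let $(\boldsymbol\lambda,\boldsymbol\pi)$ solve P1. The objective is homogeneous of degree $-1/2$ in $\boldsymbol\lambda$ and of degree $-1$ in $\boldsymbol\pi$. The first-order conditions and Euler's identity give
$$
\sum_j\sigma_j^2\int_0^\infty\sqrt{A_j}\,A_{ij}^2\,dt=\frac{m_i^2\beta_i^2\Psi^*}3,\tag{13}
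$$
$$
\sum_{i,j}\frac{\pi_i'r_{ij}\sigma_j^2}{m_i^2}\int_0^\infty t\sqrt{A_j}\,A_{ij}^2\,dt\le\frac{2\Psi^*}3\qquad(\boldsymbol\pi'\in\mathcal P).\tag{14}
$$

*Candidate locks.* Consider all $g=(j,k)$ with $k\in\mathbb Z$ and $4^{-k}<A_j(0)$. Define $t_g$ by $A_j(t_g)=4^{-k}$, and put
$$Q_g=\sigma_j^2t_g8^{-k},\qquad e_{ig}=4^kA_{ij}(t_g).$$
Then $\sum_ie_{ig}=1$. Since $tA_j(t)$ is increasing, $t_{(j,k+1)}\ge4t_{(j,k)}$. Integrating $A_j^{3/2}$ by its level sets gives $\Psi^*/7\le\sum_gQ_g\le8\Psi^*/7$.

For fixed $j$, the intervals $[t_g/2,t_g]$ are disjoint, and $A_j$ and $A_{ij}$ are decreasing. Restricting (13) and (14) to these intervals gives
$$
\sum_gQ_ge_{ig}^24^{-k}\le m_i^2\beta_i^2\Psi^*,\qquad
\sum_{i,j}\frac{\pi_i'r_{ij}\sigma_j^2}{m_i^2}\sum_kJ_{ijk}^2\lesssim\Psi^*,\tag{15}
$$
where $J_{ijk}=2^{-k/2}t_gA_{ij}(t_g)$.

*Truncation.* By Minkowski's inequality and (15), $\sum_gQ_g4^{-k}\le\bar\beta^2\Psi^*$. Hence the candidates with $6\bar\beta2^k<1$ carry at most $\Psi^*/36$, less than a quarter of $\sum_gQ_g$. Discard them.

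Let $k_0$ be the least integer with $4^{-k_0}\le\frac12\min_im_i^2\beta_i^2$. For $k\ge k_0$, we have $A_{ij}(t_g)\le m_i^2/(2\lambda_i)$, because $\lambda_i\beta_i^2\le1$. Thus $t_g\ge t_{ij}$ for every $i$. In general,
$$
tA_{ij}(t)\in\big[\tfrac12,1\big]\frac{m_i^2}{\pi_ir_{ij}}\quad(t\ge t_{ij}),\qquad A_{ij}(t)\in\big[\tfrac12,1\big]\frac{m_i^2}{\lambda_i}\quad(t\le t_{ij}).\tag{16}
$$
So, within a layer, $2^kQ_g=\sigma_j^2t_gA_j(t_g)$ varies by at most a factor of two over $k\ge k_0$. The candidates with $k>k_0+3$ therefore carry at most a quarter of the total. Discard them too.

The remaining locks have total mass $Q\ge\Psi^*/14$. Set
$$
\omega_g=\frac{Q_g}Q,\qquad\delta_g=\lceil6\bar\beta2^k\rceil\le12\bar\beta2^k,\qquad b_{ig}=\sqrt{\omega_g}\,e_{ig},\qquad\theta_{ig}=\frac{J_{ijk}}{\sum_{k'}J_{ijk'}},
$$
where the last sum includes discarded indices. The bound on $\delta_g$ follows from $k\le k_0+3$, and (11) follows from the definitions and (15).

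*Proof of (12).* By (16), the $J_{ijk}$ with $t_g\ge t_{ij}$ sum to at most $2/(1-2^{-1/2})$ times the first of them. For the other indices, $2^{-k/2}t_g$ grows by a factor of at least $2^{3/2}$ per step. These terms sum to at most $2/(1-2^{-3/2})$ times the last of them. Hence $\sum_kJ_{ijk}\le10\max_kJ_{ijk}$.

Substituting the definitions, the left side of (12) is at most
$$\frac{12\bar\beta}{Q^2}\sum_{i,j}\frac{\pi_i'r_{ij}\sigma_j^2}{m_i^2}\Big(\sum_kJ_{ijk}\Big)^2,$$
which is $O(\bar\beta/\Psi^*)$ by (15). ∎

### Step 2: The gated chain

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$
s(u)=\chi(2u-1),\qquad\psi(u)=\chi(3-|u|),\qquad\Phi(u)=\int_{-\infty}^u\psi,\qquad\rho(u)=\int_0^{-u}s.
$$
The function $\Phi$ is bounded, nonnegative and nondecreasing, with slope one on $[-2,2]$. The function $\rho$ is nonnegative and nonincreasing. It vanishes on $[-\frac12,\infty)$ and has slope $-1$ on $(-\infty,-1]$.

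Let $H\ge\max_g\delta_g$ be an integer. The variables are a pointer $y$, chain variables $x_1,\dots,x_H$, and keys $z_{gl}$ for $1\le l\le\lceil H/\delta_g\rceil$. By convention, $x_n=1$ for $n\le0$ and $x_n=0$ for $n>H$. Put
$$
\bar z_{gl}=\frac{z_{gl}}{\sqrt{\omega_g}\,\delta_g},\qquad\psi_{gl}(y)=\psi(y/\delta_g-l),\qquad\Gamma_n=\sum_g\omega_g\,s(\bar z_{g,\lceil n/\delta_g\rceil}).
$$
We say that key $(g,l)$ has weight $\omega_g$ and *serves* the positions $n$ with $\lceil n/\delta_g\rceil=l$. There are at most $\delta_g$ such positions. The key is *active* if $|y/\delta_g-l|<3$. At most six keys of a lock are active at once, and $\psi_{gl}$ and its derivatives vanish for the others.

Define
$$
U=\int_0^y(2\chi-1)-2\sum_{n=1}^Hs(x_n)\int_{y-n}^{y-n+1}\chi,
$$
$$
\begin{aligned}
\mathcal F={}&U+\sum_{n=1}^H\Big(\rho(x_n)-\big[s(2x_{n-1})+s(2x_{n+1})\big]\,s(2\Gamma_n)\,\Phi(x_n)\Big)\\
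&+c_0\sum_{g,l}\omega_g\delta_g\big(\rho(\bar z_{gl})-\psi_{gl}(y)\Phi(\bar z_{gl})\big).
\end{aligned}
$$
The $y$-derivative of the last line is at most $6c_0\|\psi'\|_\infty\|\Phi\|_\infty$ in absolute value. Fix the universal constant $c_0>0$ so that this is at most $1/2$.

**Lemma 4.** We have $\mathcal F(0)-\inf\mathcal F\lesssim H$ and $\|\nabla^2\mathcal F\|\lesssim1$, and every first partial derivative is $O(1)$. At any point with $x_H\le1/2$, one of the following holds.

- (a) $|\partial_y\mathcal F|\ge1/2$.
- (b) Some chain variable satisfies $x_n<1$ and $\partial_{x_n}\mathcal F\le-1$.
- (c) Some keys of total weight more than $1/2$ all satisfy $\bar z_{gl}<1$ and $\partial_{z_{gl}}\mathcal F\le-c_0\sqrt{\omega_g}$.

*Proof.* We have $\mathcal F(0)\le0$, $U\ge-1-2H$ and $\delta_g\lceil H/\delta_g\rceil\le2H$. This gives the bound on the gap.

The Hessian of $U$ has a bounded diagonal and at most two nonzero mixed derivatives, both bounded. For the last line of $\mathcal F$, the $zz$-entries are diagonal and $O(1/\delta_g)$, and the $yy$-entry is $O(\sum_g\omega_g/\delta_g)$. The $yz$-entries are $O(\sqrt{\omega_g}/\delta_g)$ on active keys and zero elsewhere. Both Hessians therefore have norm $O(1)$.

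Each term of the middle sum is a fixed function of $(x_{n-1},x_n,x_{n+1},\Gamma_n)$ with bounded first and second derivatives. In a direction $\mathbf v$, Jensen's inequality gives
$$(\partial_{\mathbf v}\Gamma_n)^2+|\partial_{\mathbf v}^2\Gamma_n|\lesssim\sum_g\frac{v_{g,\lceil n/\delta_g\rceil}^2}{\delta_g^2}.$$
A key serves at most $\delta_g$ positions, so the sum over $n$ is $O(\|\mathbf v\|^2)$. The same count gives $|\partial_{z_{gl}}\mathcal F|\lesssim\sqrt{\omega_g}$. The remaining first derivatives are plainly bounded.

For the last claim, let $y\in[n,n+1]$ with $n\in\mathbb Z$. Then
$$\partial_yU=1-2\big[(1-\chi(y-n))s(x_n)+\chi(y-n)s(x_{n+1})\big].$$
If $x_n,x_{n+1}$ are both at most $1/2$, or both at least $1$, then $|\partial_yU|=1$ and (a) holds. Otherwise the two indices can be named $a,b$ so that $x_a>1/2$ and $x_b<1$. The conventions and $x_H\le1/2$ force $1\le b\le H$.

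Every term of $\mathcal F$ is nonincreasing in every chain variable and key, so these derivatives cannot cancel. If $\Gamma_b\ge1/2$, then $\partial_{x_b}\mathcal F\le\rho'(x_b)-\Phi'(x_b)\le-1$, which is (b).

If $\Gamma_b<1/2$, the keys serving $b$ with $\bar z_{gl}<1$ have total weight more than $1/2$. Each has $\psi_{gl}(y)=1$, because $|y-b|\le1$. Its derivative is therefore at most $c_0\sqrt{\omega_g}\,(\rho'-\Phi')(\bar z_{gl})\le-c_0\sqrt{\omega_g}$, which is (c). ∎

### Step 3: Client losses and noise

For $u>0$, let $\Phi_u(z)=u(\Phi(z/u)-\Phi(0))$. This function equals $z$ for $|z|\le u$, and it satisfies $|\Phi_u|\lesssim u$, $|\Phi_u'|\le1$ and $|\Phi_u''|\lesssim1/u$. Define
$$
P_i=-c_0\sum_{g,l}b_{ig}\,\psi_{gl}(y)\,\Phi_{b_{ig}/B_i}(z_{gl}),\qquad\mathcal F_0=\mathcal F-\sum_iP_i.
$$
The $zz$-entries of $\nabla^2P_i$ are diagonal and $O(B_i)$. By (11), the $yz$-row has norm $O((\sum_gb_{ig}^2/\delta_g^2)^{1/2})=O(B_i)$, and the $yy$-entry is $O(\sum_gb_{ig}^2/(B_i\delta_g^2))=O(B_i)$. Thus $P_i$ is $O(B_i)$-smooth and $\mathcal F_0$ is $O(1)$-smooth.

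Let $\tau>0$ be smaller than $1/4$, every $\sqrt{\omega_g}\delta_g/2$ and every $b_{ig}/B_i$. Since $\sum_ib_{ig}=\sqrt{\omega_g}$, the function $\mathcal F_0$ does not depend on $z_{gl}$ in the region $|z_{gl}|<\tau$.

Let $\varepsilon>0$ be a target to be fixed in Step 5. A mini-batch of client $i$ consists of independent coins $\zeta_{gl}\sim\mathrm{Bernoulli}(\kappa_{ig})$, where
$$\kappa_{ig}=\min\Big\{1,\frac{C_1\varepsilon\,b_{ig}^2}{m_i^2\sigma_{j(g)}^2\theta_{ig}}\Big\},\qquad C_1=12c_0^2.$$
Its normalized sample loss is
$$
\mathcal F_i=\frac1{m_i}\Big[B_i\mathcal F_0+P_i-c_0\sum_{g,l}\Big(\frac{\zeta_{gl}}{\kappa_{ig}}-1\Big)b_{ig}\psi_{gl}(y)\Phi_\tau(z_{gl})\Big].
$$
Then $\sum_im_i\mathbb E\mathcal F_i=\mathcal F$, and $\mathbb E\mathcal F_i$ is $O(\beta_i/\bar\beta)$-smooth. For $|z_{gl}|<\tau$, the only dependence of $\mathcal F_i$ on that key is the term
$$
-\frac{c_0b_{ig}}{m_i\kappa_{ig}}\,\zeta_{gl}\,\psi_{gl}(y)\,z_{gl}.\tag{17}
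$$

Place $y$ and the chain variables in layer 1, and the keys of lock $g$ in layer $j(g)$. In layer $j$, the key coordinates of $\sqrt\varepsilon\,\nabla\mathcal F_i$ have total variance at most
$$\frac{6c_0^2\varepsilon}{m_i^2}\sum_{g:\,j(g)=j}b_{ig}^2\,\frac{1-\kappa_{ig}}{\kappa_{ig}}\le\frac{\sigma_j^2}2.$$
The chain coordinates are noiseless. The variance of the $y$-coordinate tends to zero with $\tau$, so we choose $\tau$ small enough that it is at most $\sigma_1^2/2$.

### Step 4: Hiding the directions and rescaling

Call the chain variables and keys *hidden*. Replace each hidden variable $v$ by
$$v=\langle\mathbf u_v,\bar X_v\rangle,\qquad\bar X_v=\frac{X_v}{\sqrt{1+\|X_v\|^2/Z^2}}.$$
Here $X_v\in\mathbb R^d$ is a separate parameter block in the layer of $v$, and the $\mathbf u_v$ are independent uniform unit vectors. As a function of $X_v$, the variable $v$ has gradient norm at most $1$ and Hessian norm $O(1/Z)$. In particular, the variance bounds are preserved.

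Add to every sample loss the regularizer
$$C_2Z\sum_v\Big(\sqrt{1+\|X_v\|^2/Z^2}-1\Big).$$
Its gradient in block $v$ is $C_2\bar X_v/Z$, and its Hessian has norm at most $C_2/Z$. All first derivatives of $\mathbb E\mathcal F_i$ are bounded. For $Z$ large, independently of $d$, the expected client losses therefore remain $O(\beta_i/\bar\beta)$-smooth.

We claim that the new global loss has gradient norm $\gtrsim1$ wherever $x_H\le1/2$. If some $\|\bar X_v\|\ge Z/2$, that block's gradient has norm at least $C_2/2-|\partial_v\mathcal F|\ge1$, for a universal choice of $C_2$. Otherwise, the derivative along each $\mathbf u_v$ is
$$\Big(1-\frac{v^2}{Z^2}\Big)\Big(1-\frac{\|\bar X_v\|^2}{Z^2}\Big)^{1/2}\partial_v\mathcal F+\frac{C_2v}Z,$$
and the coefficient of $\partial_v\mathcal F$ is at least $1/2$. The variables in cases (b) and (c) of Lemma 4 satisfy $v\le H$. For large $Z$, each therefore keeps at least a quarter of its guaranteed negative slope. Case (a) is unaffected. This proves the claim.

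Finally, replace each loss $\ell(\mathbf w)$ by $\sqrt\varepsilon\,\varrho\,\ell(\mathbf w/\varrho)$, and take
$$\mathbf w^0=0,\qquad\varrho=C_3\sqrt\varepsilon/\bar\beta,\qquad H=\lfloor c_1\bar\beta\vartheta/\varepsilon\rfloor.$$
For a large universal $C_3$ and then a small universal $c_1$, Assumptions 1 and 2 hold, and
$$
x_H\le1/2\quad\Longrightarrow\quad\|\nabla f\|^2\gtrsim\varepsilon.\tag{18}
$$
The locks do not depend on $\varepsilon$. There are $H$ chain blocks and at most $H$ blocks per lock. The gradient of $f_i$ in each block, and in $y$, is at most $\sqrt\varepsilon$ times a constant independent of $\varepsilon$. Since $\varepsilon H\lesssim\bar\beta\vartheta$, the second moments are bounded independently of $\varepsilon$, and hence of $R$.

### Step 5: Counting the revealed keys

Call a successful upload or download an *answer*. An upload *covers* the server-side layers, and a download covers the client-side layers. We couple the true run with a *censored run* that uses the same randomness and maintains a set of revealed variables, initially empty. At each answer, the censored run does the following.

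1. It reveals each key in a covered layer that is active at the queried point and has coin $1$ in the queried mini-batch.
2. It reveals $x_1,\dots,x_{n^*}$. Here $n^*\le H$ is the largest integer such that every position $1,\dots,n^*$ is served by revealed keys of total weight more than $1/4$.
3. It replies with the gradient of the sample loss in which all unrevealed variables are replaced by the constant $0$. The regularizer is unchanged.

*The two runs agree with high probability.* Suppose that, after items 1 and 2, all unrevealed variables have absolute value below $\tau$ at the queried point. The loss is then locally independent of the unrevealed chain variables. Indeed, $s(x_n)$, $s(2x_n)$ and $\rho(x_n)$ vanish for $n>n^*$. The coefficient of $\Phi(x_{n^*+1})$ vanishes because $\Gamma_{n^*+1}\le1/4$. For larger $n$, the coefficient of $\Phi(x_n)$ vanishes because both neighbors are small.

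The true and censored losses thus differ locally only by the terms (17) of unrevealed keys. Such a term has nonzero gradient only if its key is active with coin $1$. At a download, every such key has been revealed, either now or at the packet's upload. At an upload, an unrevealed such key lies in a client-side layer, and so does $y$. In both cases the replies agree on the covered layers.

Now fix all randomness except $\mathbf u_v$. Until $v$ is revealed, the censored run does not depend on $\mathbf u_v$, and neither does the time of revelation. At any point answered or output while $v$ is unrevealed, Chebyshev's inequality gives
$$\Pr(|v|\ge\tau)\le\frac{Z^2}{d\tau^2}.$$
There are finitely many hidden variables and at most $2NR+1$ such points. With probability $1-o(1)$ as $d\to\infty$, the runs therefore coincide, and all unrevealed variables are below $\tau$ in absolute value at the output.

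*Few keys are revealed.* Let $R_i$ be the expected number of rounds in which the censored run selects client $i$. By the coupling, admissibility and convexity of $\mathcal P$, we have $R_i=R\pi_i'+o(1)$ for some $\boldsymbol\pi'\in\mathcal P$.

The expected number of successful uploads is $(1-p_i)R_i$. The expected number of successful downloads is at most $\min\{1-p_i,1-\varphi_i\}R_i\le2R_i/h_i$. So, in expectation, at most $2r_{ij}R_i$ answers of client $i$ cover layer $j$.

Censored replies do not involve the coins of unrevealed keys. Such a coin has either never been inspected in item 1, or has been inspected and found to be $0$. Given the past, an answer thus reveals each active unrevealed key of a covered lock $g$ with probability at most $\kappa_{ig}$. This remains true when mini-batches are reused or packets are chosen adaptively.

Let $M_g$ be the final number of revealed keys of lock $g$. Then
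$$\mathbb EM_g\le12\sum_i\kappa_{ig}r_{i,j(g)}R_i.$$
Each key serves at most $\delta_g$ positions, so $n^*\le4\sum_g\omega_g\delta_gM_g$. By (12),
$$\mathbb En^*\le C_4\,\frac{\varepsilon\bar\beta R}{\Psi^*}+o(1)$$
for a universal $C_4$.

Choose $\varepsilon=c_2\sqrt{\vartheta\Psi^*/R}$. The hypothesis on $R$ ensures $H\ge\max_g\delta_g$. For a small universal $c_2$, we get $\mathbb En^*\le H/4+o(1)$. By Markov's inequality and the coupling, for large $d$ the true output has $|x_H|<\tau$ with probability at least $1/2$.

By (18), $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\gtrsim\varepsilon$ on average over the directions $\mathbf u_v$. The same bound therefore holds for some fixed choice of them. ∎
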